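# Approximate U(1) symmetry and quantum error correction: trade-offs that are sharp for erasure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhou showed that the error-correction inaccuracy $\varepsilon$ of a quantum code and its global $U(1)$ covariance violation $\delta$ cannot both be small when the charge lies in the Kraus span of the noise. For a fixed logical charge and independent noise on $n$ sites, their bound is $\varepsilon+\delta=\Omega(n^{-1/2})$. Assuming the Kraus-span condition uniformly at each site, we prove $\varepsilon+\delta^2=\Omega(n^{-1/2})$ for every encoder. We then determine the optimal trade-off for independent qubit erasure at any rate in $(0,1/2)$, with the Hamming-weight charge and fixed integer logical charges. The least inaccuracy is $n^{-1/2}\exp(-\Theta(n\delta^4))$, up to constant factors, for $0\le\delta\le1/2$. For isometric encoders we find the exact limiting curve in the window $\delta\asymp n^{-1/4}$. The same curve is a lower bound for every i.i.d. qubit noise with finite, nonzero regularized Fisher information. For isometric encoders and general noise satisfying the Kraus-span condition, we also double the Liu–Zhou bound on $\delta$ at leading order, which makes its constant optimal.

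## Introduction

The Eastin–Knill theorem [1] forbids a finite-dimensional code from correcting local errors exactly while implementing a continuous group of logical gates transversally. Its quantitative versions bound the quantum error correction (QEC) inaccuracy $\varepsilon$ of exactly covariant codes [2–5]. Random charge-conserving codes meet such bounds for a small number of erasures [6]. They were recently shown to be optimal for extensive erasure as well, among adjacent-charge encodings and in a trace-distance measure [7].

Liu and Zhou [8, 9] allowed the symmetry itself to be approximate. They introduced the global covariance violation $\delta$ and proved two trade-offs between $\varepsilon$ and $\delta$. Three matters were left unsettled.

- Their example codes exceed their first bound by a factor of two.
- Their two bounds are strong in different regimes, and they asked for a unification.
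- For independent noise, both bounds give $\delta=\Omega(n^{-1/2})$ at small $\varepsilon$, and no matching code was given.

This work addresses all three. The main finding is that the relevant scale for independent noise is $\delta\asymp n^{-1/4}$. For qubit erasure at rates below $1/2$, we obtain the optimal trade-off at and beyond this scale.

The lower bounds use the principle that the environment of a good code cannot learn the logical charge, as in Refs. [2, 9, 10]. We apply it to bounded oscillating functions of the charge, on which a symmetry violation has an effect of order only $\delta^2$. Polynomials of the charge are used in Ref. [11] to constrain exact discrete transversal gates. Our constructions combine random codewords of fixed charge, as in Refs. [6, 7], with moment matching, a device familiar from the statistics of Gaussian mixtures [12]. Complete proofs are in Methods.

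## Results

### QEC setting and earlier bounds.

All systems are finite-dimensional. A code is a channel $\mathcal E$ from a logical system $L$ to a physical system $S$. Non-scalar charges $H_L$ and $H_S$ generate unitary channels $\mathcal U_{L,\theta}$ and $\mathcal U_{S,\theta}$ through $e^{-i\theta H}$. We write $\Delta H$ for the spectral range of $H$ and put $m=\Delta H_L$.

Let $f(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$ and $P=\sqrt{1-f^2}$. For channels, $P$ is maximized over inputs entangled with a reference. Given a noise channel $\mathcal N_S$, the quantities of Ref. [8] are
$$
\varepsilon=\min_{\mathcal R}P(\mathcal R\circ\mathcal N_S\circ\mathcal E,\ \mathrm{id}_L),\qquad
\delta=\sup_\theta P(\mathcal U_{S,\theta}\circ\mathcal E,\ \mathcal E\circ\mathcal U_{L,\theta}).
$$

Let $W=\sum_iK_i\otimes|i\rangle_E$ be a dilation of the noise. For an operator $h$ on the environment $E$, set
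$$
\Gamma(h)=W^\dagger(1\otimes h)W=\sum_{ij}h_{ij}K_i^\dagger K_j .
$$
The range of $\Gamma$ is the Kraus span. The Hamiltonian-in-Kraus-span (HKS) condition says that it contains $H_S$. In that case, minimizing over Hermitian $h$ with $\Gamma(h)=H_S$, define
$$
\mathfrak J=\min\Delta h,\qquad \mathfrak F=4\min\|\Gamma(h^2)-H_S^2\| .
$$
Theorems 1 and 2 of Ref. [8] state that, at leading order,
$$
\delta\gtrsim\sqrt{\frac{m-2\varepsilon\mathfrak J}{\Delta H_S}}\quad(\mathcal E\text{ isometric}),\qquad\qquad
\varepsilon+\delta\gtrsim\frac{m}{\sqrt{4\mathfrak F}} . \tag{1}
$$

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $H_L$ and on the single-site noise and charge.

### Symmetry vs. QEC for general noise.

**Theorem 1.** *Suppose that $\mathcal E$ is isometric and the HKS condition holds. Then*
$$
\delta^2\ \ge\ \frac{4\,(m-2\varepsilon\mathfrak K)}{\Delta H_S+9m},\qquad
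\mathfrak K=\min\Big\{\mathfrak J,\ \sqrt{\mathfrak F+(m+2\delta\,\Delta H_S)^2}\Big\}.
$$

For $m\ll\Delta H_S$, this is at least twice the first bound in (1), and the examples below show that the constant 4 is optimal.

The inequality also combines the strengths of the two bounds in (1). Suppose that $m$ is fixed, $\Delta H_S$ and $\mathfrak F$ are $O(n)$, and $\delta=o(n^{-1/2})$. It then gives $\varepsilon=\Omega(n^{-1/2})$, which the first bound in (1) misses. An earlier step towards such a combination is in Sec. III B2 of Ref. [9].

### Symmetry vs. QEC for independent noise.

For independent noise, $\delta$ can be replaced by $\delta^2$ in the scaling of the second bound in (1).

**Theorem 2.** *Let $\mathcal N_S=\bigotimes_{l=1}^n\mathcal N_l$ and $H_S=\sum_lH_l$. Suppose that each pair $(\mathcal N_l,H_l)$ satisfies the HKS condition with $\mathfrak J(\mathcal N_l,H_l)\le J$, and that $\lambda=m/J\le\sqrt n$. Then every encoder satisfies*
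$$
\varepsilon+\delta^2\ \ge\ \frac{\lambda\min\{1,\sqrt\lambda\}}{6\sqrt n}.
$$

The sharp form of this trade-off is described by one function. For a finite positive measure $\mu$ on $\mathbb R$, let
$$
\mathcal V(\mu)=\sup_{t\in\mathbb R}\int(1-\cos tx)\,d\mu(x).
$$
If $\mu$ has compact support, let
$$
\mathcal D(\mu)=\Big(1-2\int x\,d\mu(x)+\iint\sinh(xy)\,d\mu(x)\,d\mu(y)\Big)^{1/2}.
$$
Define
$$
\Phi(u)=\inf\{\mathcal D(\mu):\ \mu\ge0\text{ compactly supported},\ \mathcal V(\mu)\le u\}. \tag{2}
$$
The measure $\mu$ describes the small part of a codeword that carries the wrong charge. The term $\mathcal V$ is its cost in symmetry, and $\mathcal D$ is the charge signal that still reaches the environment. The function $\Phi$ is nonincreasing, and $\Phi(0)=1$.

**Theorem 3.** *Fix $H_L$, a single-site noise $\mathcal N$ and a single-site charge $H$. Let $\mathcal N_S=\mathcal N^{\otimes n}$ and let $H_S$ be the sum of $n$ copies of $H$. Suppose that all spectral projectors of $H$ lie in the Kraus span of $\mathcal N$, and that $\mathfrak f=\mathfrak F(\mathcal N,H)>0$. Put $\varepsilon_0=m/\sqrt{4n\mathfrak f}$.*

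*(i) Every sequence of isometric encoders with $\limsup\delta^2/(4\varepsilon_0)\le u<\infty$ satisfies*
$$
\liminf_{n\to\infty}\ \varepsilon/\varepsilon_0\ \ge\ \Phi(u).
$$
*For arbitrary encoders, the same holds with $\Phi(2u)$ on the right.*

*(ii) Every encoder with $\delta\le1/2$ satisfies $\varepsilon\ge c\,n^{-1/2}e^{-Cn\delta^4}$.*

For qubits, the projector condition is just the HKS condition, because the Kraus span contains the identity. It also holds in every dimension for erasure and depolarizing noise.

The quantity $\mathfrak F$ is a regularized Fisher information [8], so here $\mathfrak F=n\mathfrak f$, and $\varepsilon_0$ is the right side of the second bound in (1). That bound is vacuous once $\delta\ge\varepsilon_0$. Theorem 3 shows that $\varepsilon\ge(1-o(1))\varepsilon_0$ persists for all $\delta=o(n^{-1/4})$.

### Limitations from the code distance.

For exact codes, the same method gives a bound that grows with the distance.

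**Theorem 4.** *If $H_S$ is a sum of single-site terms, every isometric code of distance $d\ge2$ satisfies*
$$
\delta^2\ \ge\ \min\Big\{\frac14,\ \frac{d\,m}{6\pi\,\Delta H_S}\Big\}.
$$

### Codes attaining the bounds.

Consider first the erasure of one random qubit out of $n$, with the Hamming-weight charge. Then $\Delta H_S=n$ and $\mathfrak J\le n$. For $s\in[0,1]$, the modified thermodynamic codes of Ref. [8] have $\delta^2\simeq4sm/n$ and $\varepsilon\simeq(1-s)m/(2n)$. Quantum Reed–Muller codes have $m=1$, $\varepsilon=0$ and $\delta^2\simeq4/n$ [8]. Both families meet Theorem 1 with equality at leading order.

Theorems 3 and 4 are matched by new codes.

**Theorem 5.** *Let $H_S$ be the Hamming weight on $n$ qubits, and fix $H_L$ with integer eigenvalues. In (i) and (ii), let each qubit be erased independently with a fixed probability $p\in(0,1/2)$, so that $\mathfrak f=(1-p)/p$. For all large $n$, there are isometric codes with the following parameters.*

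*(i) For any fixed $u\ge0$: $\delta^2\le4u\varepsilon_0$ and $\varepsilon/\varepsilon_0\to\Phi(u)$.*

*(ii) For any $\eta\in[0,1/2]$: $\delta\le\eta$ and $\varepsilon\le Cn^{-1/2}e^{-cn\eta^4}$.*

*(iii) For any $2\le d\le cn$: distance at least $d$ and $\delta^2\le Cd/n$.*

Thus $\Phi$ is the exact limiting trade-off for isometric codes under this noise. Comparing part (i) of each of Theorems 3 and 5 with part (ii) of the other gives
$$
c\,e^{-Cu^2}\le\Phi(u)\le C\,e^{-cu^2}.
$$

**Table 1.** Required violation $\delta$ for isometric codes, with charges as in Theorem 5.

| Requirement | From (1) | This work |
|---|---|---|
| Single erasure, $\varepsilon=0$ | $\gtrsim\sqrt{m/n}$ | $\gtrsim2\sqrt{m/n}$, optimal constant |
| Distance $2\le d\le cn$ | $\Omega(n^{-1/2})$ | $\Theta(\sqrt{d/n})$ |
| I.i.d. HKS noise, $\varepsilon=o(n^{-1/2})$ | $\Omega(n^{-1/2})$ | $\Omega(n^{-1/4})$ |
| I.i.d. erasure, $0<p<1/2$, $\varepsilon=n^{-a}$, fixed $a>1/2$ | $\Omega(n^{-1/2})$ | $\Theta\big((\log n/n)^{1/4}\big)$ |

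The exponent $1/4$ cannot be deduced from $\mathfrak J,\mathfrak F,\Delta H_S=O(n)$ alone. To see this, take a Reed–Muller code. Its two codewords have centered charge $\pm1/2$ with probability $n/(n+1)$, and $\mp n/2$ otherwise.

Consider Kraus operators $\sqrt{\Pr(y|H_S)}\otimes|y\rangle$, defined as follows. Charge $\pm1/2$ gives $y=\pm n/2$ with probability $1/n$, and $y=0$ otherwise. Every other charge is reported exactly. The choice $h=\mathrm{diag}(y)$ shows that $\mathfrak J,\mathfrak F\le n$. The codewords have disjoint charge supports and give the same law of $y$. Hence $\varepsilon=0$, although $\delta\simeq2/\sqrt n$.

## Discussion

A wrong-charge component of amplitude $\delta$ has weight $\delta^2$. Placed at charge distance $n$, it can repair the mean charge already at $\delta^2\asymp1/n$. An i.i.d. environment, however, resolves the charge to within $\sqrt n$ and sees that component separately. An effective repair must lie at distance about $\sqrt n$, and so it needs weight $n^{-1/2}$.

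Several questions remain. We have only the variational formula (2) for $\Phi$, and we prove that it is attained only for erasure. We do not know whether the factor 2 for non-isometric encoders in Theorem 3(i) is necessary. The erasure codes come from a random choice, and no efficient decoder is supplied. Non-Abelian symmetries are not treated.

## Methods

### Charge defect method.

Shift $H_L$ so that its extreme eigenvalues are $\pm m/2$, with eigenvectors $|\pm\rangle$. Let $R$ be a reference qubit with $Z|\pm\rangle=\pm|\pm\rangle$. Let $\rho_{RS}$ be the result of encoding half of the Bell state $(|++\rangle+|--\rangle)/\sqrt2$.

Given a purification $\Psi_{RSF}$ of $\rho$ and a Hermitian operator $H_F$, put
$$
X=H_S+H_F,\qquad Y=m/2-ZX .
$$
We treat commuting observables as random variables in the state $\Psi$, and call $Y$ the charge defect. We extend $\Gamma$ to operators on $EF$ by letting it act trivially on $F$.

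**Lemma 1.** *(a) For every encoder, $\Psi$ and $H_F$ can be chosen so that, with $\kappa=\delta^2$,*
$$
\sup_\theta\mathbb E(1-\cos\theta Y)\le\kappa,\qquad\Pr(Y\ne0)\le\kappa. \tag{3}
$$

*(b) For an isometric encoder with $\delta^2<1/2$, one can take $F$ one-dimensional and $\kappa=\delta^2/(2-2\delta^2)\le\delta^2$. Moreover, $\pm m/2$ are then eigenvalues of $X$, and for all $\theta$,*
$$
\mathbb E(1-\cos\theta Y\mid Z=\pm1)\le\frac{\delta^2}{2(1-2\delta^2)}. \tag{4}
$$

*(c) For any purification and any Hermitian $G$ on $EF$,*
$$
|\langle Z\,\Gamma(G)\rangle_\Psi|\le2\varepsilon\,\langle\Gamma(G^2)\rangle_\Psi^{1/2}\le2\varepsilon\|G\|. \tag{5}
$$

*Proof.* Let $Q=H_S-mZ/2$ and $\rho_\theta=e^{-i\theta Q}\rho e^{i\theta Q}$. On the Bell state, $H_L$ acts as $mZ/2$. Hence $f(\rho,\rho_\theta)^2\ge1-\delta^2$. Note also that $Y=-Z(Q+H_F)$. The second inequality in (3) follows from the first by averaging $\theta$ over long intervals.

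(a) Take the canonical purification, which is the vectorization of $\sqrt\rho$, and $H_F=-Q^{\mathsf T}$. Then $\mathbb E\cos\theta Y=\operatorname{Tr}\sqrt\rho\sqrt{\rho_\theta}$. Hölder's inequality with exponents $4,2,4$ gives
$$
f(\rho,\rho_\theta)^2\le\|\rho^{1/4}\rho_\theta^{1/4}\|_2^2=\operatorname{Tr}\sqrt\rho\sqrt{\rho_\theta}.
$$

(b) Now $\rho$ is pure. If $Q'$ is an independent copy of $Q$, then
$$
\mathbb E\big(1-\cos\theta(Q-Q')\big)=1-|\mathbb Ee^{i\theta Q}|^2\le\delta^2. \tag{6}
$$
Averaging over $\theta$ gives $\Pr(Q=Q')\ge1-\delta^2$. So $Q$ takes some value $a$ with probability at least $1-\delta^2$. Set $H_F=-a$. Keeping only the terms of (6) in which exactly one of $Q,Q'$ equals $a$, we get
$$
2\Pr(Y=0)\,\mathbb E(1-\cos\theta Y)\le\delta^2 .
$$
This proves (3). We also have $\Pr(Y=0\mid Z=\pm1)\ge1-2\delta^2>0$, which gives the eigenvalue claim. The definition of $\delta$, applied to the inputs $|\pm\rangle$, gives (6) for each conditional law. The same step then gives (4).

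(c) Apply dilations of the noise and of an optimal recovery to $\Psi$, and call the result $\Xi$. Let $T$ exchange $|+\rangle$ and $|-\rangle$ on both $R$ and the recovered system, fixing the other logical basis vectors. Let $\Pi_\pm=(1\pm T)/2$.

Since $T$ fixes the Bell state, $\|\Pi_-\Xi\|\le\varepsilon$. Since $T$ anticommutes with $Z$ and commutes with $G$,
$$
|\langle ZG\rangle_\Xi|=2\,|\mathrm{Re}\langle\Pi_-\Xi,\,ZG\,\Pi_+\Xi\rangle|\le2\varepsilon\|G\Xi\|.
$$
The recovery does not act on $REF$, so this is (5). ∎

The next lemma is a version of the classical interpolation argument behind the Bernstein–Szegő inequality.

**Lemma 2.** *Let $\mu\ge0$ be finite with compact support, and let $s>0$. Form $\mu^s$ by splitting the mass at each point between the two neighboring points of $s\mathbb Z$, preserving its mean. Then $\mathcal V(\mu^s)\le\mathcal V(\mu)$. If $\mu$ is supported in $(-\infty,s]$, then $\int x\,d\mu\le s\,\mathcal V(\mu)/2$.*

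*Proof.* Integrating a function against $\mu^s$ is the same as integrating its piecewise linear interpolant on $s\mathbb Z$ against $\mu$. The interpolant of $e^{itx}$ is $e^{itx}$ times an $s$-periodic function. Expanding that function in a Fourier series, the interpolant equals
$$
\sum_{j\in\mathbb Z}w_je^{i(t+2\pi j/s)x},\qquad w_j=\Big(\frac{\sin(st/2+\pi j)}{st/2+\pi j}\Big)^2 .
$$
The weights are nonnegative, and evaluation at $x=0$ shows that they sum to 1. This proves the first claim.

For $t=\pi/s$, the interpolant of $1-\cos tx$ is nonnegative and equals $2x/s$ on $[0,s]$. It therefore dominates $2x/s$ on $(-\infty,s]$, which proves the second claim. ∎

**Proof of Theorem 1.** The claimed bound is below $4/9$, so we may assume $\delta^2<1/2$ and use Lemma 1(b).

Let $x_-\le-m/2$ and $x_+\ge m/2$ be the extreme eigenvalues of $X$. Then $Y\le m/2-x_-$ when $Z=1$, and $Y\le m/2+x_+$ when $Z=-1$. Apply Lemma 2 and (4) to the two conditional laws and average. This gives
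$$
\mathbb EY\le\frac{(m+\Delta H_S)\,\delta^2}{8(1-2\delta^2)}. \tag{7}
$$

If $\Gamma(h)=H_S$ and $G$ is $h$ plus any scalar, then $\langle Z\Gamma(G)\rangle=m/2-\mathbb EY$, because $\mathbb EZ=0$. We use two choices of $G$.

- A centered minimizer for $\mathfrak J$ has $\|G\|=\mathfrak J/2$.
- A minimizer $h$ for $\mathfrak F$, with $G=h+H_F$, has
$$
\langle\Gamma(G^2)\rangle\le\mathfrak F/4+\mathbb EX^2\le\mathfrak F/4+(m/2+\delta\,\Delta H_S)^2 .
$$
Here we used $|X|=|m/2-Y|$, $|Y|\le\Delta H_S$ and $\Pr(Y\ne0)\le\delta^2$.

By (5), $b:=m-2\varepsilon\mathfrak K\le2\,\mathbb EY$. Then (7) and $b\le m$ give
$$
4b\le\delta^2(\Delta H_S+m+8b)\le\delta^2(\Delta H_S+9m).\qquad∎
$$

**Proof of Theorem 2.** After shifting the $H_l$ by scalars, we have $H_l=\Gamma(h_l)$ with $\|H_l\|\le\|h_l\|\le J/2$. Use Lemma 1(a), and put
$$
\tau=\min\{1,\sqrt\lambda\},\qquad t=\frac{2\tau}{J\sqrt n},\qquad y=\frac{tm}2=\frac{\tau\lambda}{\sqrt n}\le1 .
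$$
Writing $\operatorname{Im}A=(A-A^\dagger)/2i$, take
$$
G=\operatorname{Im}\Big[e^{itH_F}\otimes\bigotimes_l(1+ith_l)\Big].
$$
Then $\|G\|\le(1+1/n)^{n/2}\le\sqrt e$. By independence, $\Gamma(G)=r\sin(tX+\zeta)$, where
$$
r=\prod_l(1+t^2H_l^2)^{1/2}\in[1,\sqrt e],\qquad \zeta=\sum_l(\arctan tH_l-tH_l),\qquad|\zeta|\le\frac{\tau^3}{3\sqrt n}\le\frac y3 .
$$
All these observables commute.

On the event $Y=0$, we have $Z\Gamma(G)=r\sin(y+Z\zeta)\ge\sin(2y/3)\ge0.6y$. Elsewhere $Z\Gamma(G)\ge-\sqrt e$. So (3) and (5) give
$$
0.6y(1-\delta^2)-\sqrt e\,\delta^2\le2\sqrt e\,\varepsilon .
$$
Hence $\varepsilon+\delta^2\ge0.6y/(2\sqrt e)\ge y/6$. ∎

**Proof of Theorem 4.** Assume $\delta^2<1/2$ and use Lemma 1(b). Then $m\le\Delta H_S$ and $|X|\le\Delta H_S$.

For odd $k<d$, the function $g(x)=\sin(k\arcsin(x/\Delta H_S))$ is an odd polynomial of degree $k$. So $g(X)$ is a sum of operators of weight less than $d$, and it has the same expectation in both codewords. Thus $\mathbb Eg(m/2-Y)=\mathbb EZg(X)=0$. Since $|g(X)|\le1$, it follows from (3) that $g(m/2)\le2\delta^2$.

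Put $\phi=\arcsin(m/(2\Delta H_S))\le\pi/6$, and take the largest odd $k\le\min\{d-1,\pi/(2\phi)\}$. There are two cases.

- If $k\ge d-2$, then $k\ge d/3$, so $g(m/2)\ge2k\phi/\pi\ge dm/(3\pi\Delta H_S)$.
- Otherwise $k\phi\ge\pi/2-2\phi\ge\pi/6$, so $g(m/2)\ge1/2$. ∎

### Gaussian test function method.

Let $\mathcal H$ be the odd part of the Bargmann–Fock space. It consists of the odd entire functions with
$$
\|g\|^2=\sum_k\frac{|g^{(k)}(0)|^2}{k!}=\frac1\pi\int_{\mathbb C}|g(z)|^2e^{-|z|^2}d^2z<\infty .
$$
Evaluation at a real $x$ is represented by the function $z\mapsto\sinh(xz)$, and $g\mapsto g'(0)$ is represented by $z$. Also $|g(z)|\le\|g\|e^{|z|^2/2}$. It follows that
$$
\mathcal D(\mu)=\Big\|z-\int\sinh(xz)\,d\mu(x)\Big\|. \tag{8}
$$
A *test function* is a function $g(x)=\int\chi(t)\sin(tx)\,dt$ with $\chi$ real, smooth and compactly supported.

**Lemma 3.** *Let $\mu\ge0$ be finite, not necessarily of compact support, with $\mathcal V(\mu)\le u$. Suppose that*
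$$
\Big|g'(0)-\int g\,d\mu\Big|\le r\|g\| \tag{9}
$$
*for all test functions. Then $\Phi(u)\le r$.*

*Proof.* **Step 1: (9) holds for all $g\in\mathcal H$ that are bounded on $\mathbb R$.** These functions form a Banach space $\mathcal B$ with norm $\|g\|+\sup_{\mathbb R}|g|$. By the Riesz representation theorem, there is $v\in\mathcal H$ with $\|v\|\le r$ such that the linear functional
$$
\Lambda(g)=g'(0)-\int g\,d\mu-\langle v,g\rangle
$$
vanishes on test functions. It suffices to show that $\Lambda=0$ on $\mathcal B$.

The functional $\Lambda$ is continuous along sequences that are bounded in $\mathcal B$ and converge pointwise on $\mathbb R$. This follows from dominated convergence and weak convergence in $\mathcal H$.

Let $k$ be odd and $0<\beta<1/2$. Then $z^ke^{-\beta z^2}=\int\chi(t)\sin(tz)\,dt$, where $\chi$ is a polynomial times $e^{-t^2/(4\beta)}$. Since $\|\sin(t\,\cdot)\|\le e^{t^2/2}$, smooth truncations of this integral converge in $\mathcal B$. Therefore
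$$
\Lambda(z^ke^{-\beta z^2})=0. \tag{10}
$$

Now let $g\in\mathcal B$, and let $g_\beta(z)=\mathbb E\,g(z+\sqrt\beta\,\xi)$ with $\xi$ standard normal. By analytic continuation, also $g_\beta(z)=(2\pi\beta)^{-1/2}\int_{\mathbb R} g(x)e^{-(z-x)^2/(2\beta)}dx$. The two expressions give, respectively,
$$
|g_\beta(z)|\le\frac{\|g\|}{\sqrt{1-\beta}}\,e^{|z|^2/(2-2\beta)},\qquad
|g_\beta(z)|\le\sup_{\mathbb R}|g|\ e^{(\operatorname{Im}z)^2/(2\beta)}. \tag{11}
$$

Consider $g_{\beta,s}(z)=e^{-\beta z^2}g_\beta(sz)$, for $s$ in the convex complex domain
$$
|s|^2<(1-\beta)(1-2\beta),\qquad|\operatorname{Im}s|<\beta .
$$
By (11), this family is locally bounded in $\mathcal B$. It is holomorphic in $s$ for each $z$, so Cauchy's estimates make it holomorphic with values in $\mathcal B$. Its Taylor coefficients at $s=0$ are multiples of the functions in (10). Hence $\Lambda(g_{\beta,s})=0$ throughout the domain.

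Fix a real $s\in(0,1)$ and let $\beta\to0$. The functions stay bounded in $\mathcal B$ by (11), so $\Lambda(g(s\,\cdot))=0$. Letting $s\to1$ gives $\Lambda(g)=0$.

**Step 2: separation.** If $u=0$, then $\mu$ is concentrated at 0. Taking $g=\sin(t\,\cdot)$ with $t\to0$ gives $r\ge1=\Phi(0)$.

Suppose now that $u>0$ and $\Phi(u)>0$. By (8), $\Phi(u)$ is the distance from $z$ to a convex set. So there is a unit vector $g\in\mathcal H$, real on $\mathbb R$, such that
$$
g'(0)-\int g\,d\nu\ge\Phi(u)
$$
for every $\nu$ admissible in (2). Every point mass of size $u/2$ is admissible, so $g$ is bounded above on $\mathbb R$. Being odd, it lies in $\mathcal B$. The restrictions of $\mu$ to bounded intervals are admissible too. Letting the intervals grow and using Step 1 gives $\Phi(u)\le r$. ∎

**Proof of Theorem 3.** At one site, let $h$ attain $\mathfrak f$, and put $B=\Gamma(h^2)-H^2$. Then $0\le B\le\mathfrak f/4$. For each eigenvalue $x$ of $H$, choose a Hermitian $e_x$ such that $\Gamma(e_x)$ is the corresponding spectral projector. Define
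$$
a(t)=1+ith+\sum_x(e^{itx}-1-itx)\,e_x .
$$
For all real $t$,
$$
\Gamma(a(t))=e^{itH},\qquad a(t)^\dagger=a(-t),\qquad\|a(t)-1-ith\|\le Ct^2,\qquad\|a(t)\|\le e^{Ct^2}.
$$
The operator $A(t)=a(t)^{\otimes n}\otimes e^{itH_F}$ therefore satisfies $\Gamma(A(t))=e^{itX}$ exactly.

*Part (ii).* Use Lemma 1(a), and apply (5) to $G=\operatorname{Im}A(t)$ with $0\le t\le\pi/m$. This gives
$$
\tfrac34\sin(tm/2)-\delta^2\le2\varepsilon\,e^{Cnt^2}.
$$
Choose $t$ so that $\sin(tm/2)=\frac43\big(\delta^2+\frac1{2\sqrt n}\big)$, which is at most 1. The left side is then $1/(2\sqrt n)$, and $nt^2\le C(1+n\delta^4)$. This proves (ii).

*Part (i).* Put $\sigma=\sqrt{n\mathfrak f}/2$, so that $\varepsilon_0=m/(4\sigma)$. At one site, insert $WW^\dagger+(1-WW^\dagger)$ between $a(s)^\dagger$ and $a(t)$. Since $(1-WW^\dagger)a(t)W=it(1-WW^\dagger)hW+O(t^2)$, we obtain for small $s,t$
$$
\Gamma(a(s)^\dagger a(t))=e^{-isH}e^{itH}+stB+O(|s|^3+|t|^3)
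=e^{-isH}\big[e^{stB}+O(|s|^3+|t|^3)\big]e^{itH}.
$$
Replace $s,t$ by $s/\sigma,t/\sigma$ and take the $n$-th tensor power. Each factor has norm $1+O(1/n)$ and error $O(n^{-3/2})$. So, in operator norm and uniformly for bounded $s,t$,
$$
\Gamma\big(A(s/\sigma)^\dagger A(t/\sigma)\big)=e^{-isX/\sigma}\,e^{st\bar B}\,e^{itX/\sigma}+O(n^{-1/2}), \tag{12}
$$
where $\bar B=\sigma^{-2}\sum_lB_l$ satisfies $0\le\bar B\le1$.

Write a test function as $g(x)=\int\hat g(t)e^{itx}dt$, and let $G=\int\hat g(t)A(t/\sigma)\,dt$. This operator is Hermitian, and $\Gamma(G)=g(X/\sigma)$. Expanding $e^{st\bar B}$ in (12) gives
$$
\Gamma(G^2)=\sum_k\frac{g^{(k)}(X/\sigma)\,\bar B^k\,g^{(k)}(X/\sigma)}{k!}+O(n^{-1/2})
\le\sum_k\frac{g^{(k)}(X/\sigma)^2}{k!}+O(n^{-1/2}).
$$
Because $\hat g$ has compact support, the last sum is a bounded continuous function of $X/\sigma$. Its value at 0 is $\|g\|^2$. Since $\delta\to0$, (3) shows that $X/\sigma\to0$ in probability. Hence (5) and the oddness of $g$ yield
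$$
\Big|\mathbb E\,g\Big(\frac{m/2-Y}{\sigma}\Big)\Big|\le2\varepsilon\,(\|g\|+o(1)). \tag{13}
$$

Let $\mu_n$ be $2\sigma/m$ times the law of $Y/\sigma$, with the atom at 0 removed. By (3), both its mass and $\mathcal V(\mu_n)$ are at most $2\sigma\kappa/m$. For isometric encoders, Lemma 1(b) makes this at most $u+o(1)$.

Let $r=\liminf\varepsilon/\varepsilon_0$, which we may assume finite. Pass to a subsequence on which $\varepsilon/\varepsilon_0\to r$ and $\mu_n$ converges vaguely to some $\mu$. Lower semicontinuity gives $\mathcal V(\mu)\le u$.

Multiplying (13) by $2\sigma/m$ gives
$$
\Big|\Pr(Y=0)\,\frac{2\sigma}m\,g\Big(\frac m{2\sigma}\Big)+\int g\Big(\frac m{2\sigma}-x\Big)d\mu_n(x)\Big|\le\frac\varepsilon{\varepsilon_0}(\|g\|+o(1)).
$$
Test functions are uniformly continuous and vanish at infinity, so the limit of this inequality is (9). Lemma 3 gives $r\ge\Phi(u)$. For arbitrary encoders, Lemma 1(a) gives the same argument with $2u$ in place of $u$. ∎

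### Charge shaping method.

We now prove Theorem 5. Take $n$ even. For odd $n$, freeze one qubit, which changes none of the asymptotic estimates. Shift $H_L$ so that its eigenvalues $m_1,\dots,m_{d_L}$ lie in $[0,m]$. Write $[x]$ for the unit mass at $x$.

Let $\phi_{j,x}$ be orthonormal vectors of Hamming weight $n/2+x$, and let $q_j$ be probability distributions on the integers. We use the encoder
$$
V|j\rangle=\sum_x\sqrt{q_j(x)}\,|\phi_{j,x}\rangle. \tag{14}
$$
Up to a global phase, $e^{i\theta H_L}V^\dagger e^{-i\theta H_S}V$ is diagonal with entries $\sum_xq_j(x)e^{-i\theta(x-m_j)}$. The channel fidelity is at least the smallest real part of these entries. Since $1-f^2\le2(1-f)$,
$$
\delta^2\le2\max_j\sup_\theta\sum_xq_j(x)\big(1-\cos\theta(x-m_j)\big). \tag{15}
$$

**What the environment sees.** The complementary channel of erasure outputs the erased set $A$ together with its qubits. For one site, off-diagonal blocks of $h$ can only increase $\Gamma(h^2)$. A block-diagonal $h$ with no-erasure entry $h_0$ and $\Gamma(h)=H$ has $\Gamma(h^2)-H^2=\frac{1-p}p(H-h_0)^2$. This confirms that $\mathfrak f=(1-p)/p$, so $\sigma^2=n(1-p)/(4p)$.

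Let $P_x$ be the joint law of $A$ and the bits in $A$, for a uniformly random string of weight $n/2+x$. Fix $p'\in(p,1/2)$, and call $A$ *typical* if $|A|\le p'n$. Atypical sets have probability at most $e^{-cn}$.

For a typical outcome with $k_1$ ones and $k_0$ zeros, the ratio $P_x/P_0$ is the polynomial
$$
\ell(x)=\prod_{0\le i<k_1}\Big(1+\frac x{n/2-i}\Big)\prod_{0\le i<k_0}\Big(1-\frac x{n/2-i}\Big). \tag{16}
$$
Set $\ell=1$ on atypical outcomes. Norms of such random variables are taken under $P_0$. Put $L_j=\sum_xq_j(x)\ell(x)$.

**Lemma 4.** *There is $\gamma>0$ with the following property. For large $n$, the vectors $\phi_{j,x}$ with $|x|\le\gamma n$ can be chosen so that, for all $q_j$ supported in that range and every convex combination $\bar L$ of the $L_j$,*
$$
\varepsilon\le\max_j\big\|\sqrt{L_j}-\sqrt{\bar L}\big\|_2+e^{-cn}.
$$

*Proof.* Give each bit string an independent uniform sign and an independent uniform label in $\{1,\dots,d_L\}$. Let $D_x=\binom n{n/2+x}$ and $D=\min_{|x|\le\gamma n}D_x$. Let $\tilde\phi_{j,x}$ be $\sqrt{d_L/D_x}$ times the signed sum of the strings with weight $n/2+x$ and label $j$. These vectors have disjoint supports.

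Let $T=\operatorname{Tr}_{A^c}|\tilde\phi_{j,x}\rangle\langle\tilde\phi_{j',x'}|$. Its mean is the diagonal state $P_x(\cdot\,|A)$ if $(j,x)=(j',x')$, and zero otherwise. Each of its $4^{|A|}$ entries is a sum of $2^{n-|A|}$ independent terms bounded by $d_L/D$. Comparing the trace and Hilbert–Schmidt norms gives
$$
\mathbb E\|T-\mathbb ET\|_1\le d_L\,2^{|A|+n/2}/D .
$$
For typical $A$ and small $\gamma$, this is exponentially small, because $p'<1/2$.

Average over typical $A$ and sum over the $O(n^2)$ index pairs. Some realization has an exponentially small total. Taking traces shows that its vectors have norms $1+O(e^{-cn})$. Normalize them to obtain the $\phi_{j,x}$.

The complementary channel of the encoded noise is now exponentially close, in diamond norm and hence in $P$, to the channel that measures $j$ and prepares $P^{(j)}=\sum_xq_j(x)P_x$. That channel has the dilation
$$
|j\rangle\mapsto|j\rangle\sum_y\sqrt{P^{(j)}(y)}\,|y\rangle|y\rangle .
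$$
Let $\bar P$ be the mixture corresponding to $\bar L$. Replacing every $P^{(j)}$ by $\bar P$ in this formula dilates a constant channel. Comparing the two dilations bounds the squared purified distance by
$$
\max_j\sum_y\Big(\sqrt{P^{(j)}(y)}-\sqrt{\bar P(y)}\Big)^2\le\max_j\big\|\sqrt{L_j}-\sqrt{\bar L}\big\|_2^2+2e^{-cn}.
$$
By the theorem of Bény and Oreshkov [13], $\varepsilon$ equals the least channel purified distance from the complementary channel to a constant channel. The triangle inequality completes the proof. ∎

**Lemma 5.** *For all complex $z$, $\|\ell(z)\|_4\le2e^{C|z|^2/n}$. Under $P_0$, the variable $\xi_n=(k_1-k_0)/\sqrt{np(1-p)}$ converges in law to a standard normal variable. If $x_n/\sigma\to x\in\mathbb R$, then*
$$
\ell(x_n)-e^{x\xi_n-x^2/2}\to0,\qquad\sigma(\ell(m_j)-1)-m_j\xi_n\to0
$$
*in probability.*

*Proof.* Every denominator in (16) is at least $(1/2-p')n$. Pairing the factors with equal $i$ gives
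$$
|\ell(z)|\le\exp\big(C|z|^2/n+C|z|\,|k_1-k_0|/n\big).
$$
Hoeffding's inequality for sampling without replacement [14] gives $\mathbb Ee^{s(k_1-k_0)}\le e^{ns^2/2}$ for real $s$. This proves the norm bound.

The convergence of $\xi_n$ is the hypergeometric central limit theorem, applied conditionally on $|A|$.

In probability, $k_0/n$ and $k_1/n$ tend to $p/2$. For real $z=O(\sqrt n)$, the paired factors contribute
$$
-(1+o(1))\,z^2\sum_{i<\min(k_0,k_1)}(n/2-i)^{-2}=-(1+o(1))\frac{z^2}{2\sigma^2}
$$
to $\log\ell(z)$. The unpaired factors contribute
$$
(1+o(1))\frac{2z(k_1-k_0)}{n(1-p)}=(1+o(1))\frac{z\,\xi_n}\sigma .
$$
Taking $z=x_n$ and $z=m_j$ proves the two limits. ∎

**Proof of Theorem 5(i).** Let $\mu$ be admissible in (2). By Lemma 2, $\mu^s$ is admissible, and $\mathcal D(\mu^s)\to\mathcal D(\mu)$ as $s\to0$. So we may assume that $\mu$ has finite support in some $s\mathbb Z$.

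Put $\sigma'=\lfloor s\sigma\rfloor/s$, $w=2\varepsilon_0$ and $\alpha_j=m_j/m$. For large $n$, the formula
$$
q_j=(1-w\mu(\mathbb R))\,[m_j]+w\int\Big((1-\alpha_j)[m_j+\sigma'x]+\alpha_j[m_j-\sigma'x]\Big)d\mu(x)
$$
defines probability distributions on integers of size $O(\sqrt n)$. By (15), $\delta^2\le2w\mathcal V(\mu)\le4u\varepsilon_0$.

Let $\bar L$ be the average of two of the $L_j$, one with $\alpha_j=0$ and one with $\alpha_j=1$. By Lemma 5, $(\sqrt{L_j}-\sqrt{\bar L})/w$ converges in law to $(\alpha_j-\frac12)\psi(\xi)$, where $\xi$ is standard normal and
$$
\psi(\xi)=\xi-\int\sinh(x\xi)\,e^{-x^2/2}\,d\mu(x).
$$
Gaussian integration gives $\mathbb E\psi(\xi)^2=\mathcal D(\mu)^2$.

Cauchy's formula on $|z|=\sqrt n$ gives $\|\ell(m_j)-1\|_4=O(n^{-1/2})$. Together with Lemma 5, this shows $\|L_j-1\|_4=O(w)$. Since $|\sqrt{L_j}-\sqrt{\bar L}|\le|L_j-1|+|\bar L-1|$, the second moments converge as well.

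Lemma 4 now gives $\limsup\varepsilon/\varepsilon_0\le\mathcal D(\mu)$. Take a diagonal sequence of codes along which $\mathcal D(\mu)\to\Phi(u)$. Theorem 3(i) supplies the reverse inequality. ∎

The remaining two parts use distributions with many equal moments.

**Lemma 6.** *Let $M\ge2m$ and $K\ge0$ be integers. Let $I$ denote polynomial interpolation at the nodes $0,\pm x_1,\dots,\pm x_K$, where $x_i=(2i-1)M$. There are probability distributions $q_j$, supported on these nodes and $m_j$, and a number $b\in(0,1]$ such that:*

- *$q_j(m_j)\ge1-2\pi d_Lm/M$;*
- *for every function $g$, the quantity $\sum_xq_j(x)g(x)-b\,(g-Ig)(m_j)$ does not depend on $j$.*

*Proof.* Let $\omega(z)=\prod_{i\le K}(1-z^2/x_i^2)$. This is a partial product for $\cos(\pi z/(2M))$, and at each $x_i$ the omitted factors lie in $(0,1)$. Hence $|\omega'(\pm x_i)|\ge\pi/(2M)$.

The Lagrange coefficient of the node $\pm x_i$, evaluated at $m_j$, therefore has modulus
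$$
\frac{m_j\,|\omega(m_j)|}{|m_j\mp x_i|\ x_i\,|\omega'(x_i)|}\le\frac{4m}{\pi M(2i-1)^2}.
$$
These moduli sum to at most $\pi m/M$.

Define a signed measure $\nu_j$ by $\int g\,d\nu_j=Ig(m_j)-g(0)$. It has total mass zero, so its total variation is at most $2\pi m/M$. Put $\bar\nu=\sum_j|\nu_j|$ and $b=1/(1+\bar\nu(\mathbb R))$. Then $q_j=b\,([m_j]-\nu_j+\bar\nu)$ has the stated properties. ∎

For these distributions, (15) gives
$$
\delta^2\le8\pi d_Lm/M. \tag{17}
$$

**Proof of Theorem 5(ii).** Take $M=\lceil8\pi d_Lm/\eta^2\rceil$ and $K=\lfloor\beta n/M^2\rfloor$, where $\beta\le\gamma$ is a small positive constant. If $\eta=0$, take $K=0$ and $M=2m$, so that $q_j=[m_j]$. In both cases $\delta\le\eta$, and the supports lie in $|x|\le\gamma n$.

Let $r=\max\{4KM,\sqrt n\}$. Hermite's remainder formula reads
$$
(\ell-I\ell)(m_j)=\frac1{2\pi i}\oint_{|z|=r}\frac{m_j\,\omega(m_j)}{z\,\omega(z)}\,\frac{\ell(z)}{z-m_j}\,dz .
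$$
On the contour, $|\omega(z)|\ge3^K$. Also $r^2/n\le1+16\beta K$. For small $\beta$, Lemma 5 therefore gives
$$
\|(\ell-I\ell)(m_j)\|_2\le\frac{4m}r\,3^{-K}e^{Cr^2/n}\le Cn^{-1/2}e^{-K/2}.
$$
By Lemma 6, $\|L_j-L_1\|_2$ obeys a bound of the same form.

By (16), $L_j\ge q_j(m_j)\ell(m_j)\ge c$ on every outcome. So $\|\sqrt{L_j}-\sqrt{L_1}\|_2$ obeys such a bound too. Apply Lemma 4 with $\bar L=L_1$, and use $K\ge cn\eta^4-1$. The additive term $e^{-cn}$ is absorbed by adjusting the constants. ∎

**Proof of Theorem 5(iii).** There are qubit codes with positive rate and positive relative distance [15]. The substitution $0\mapsto01$, $1\mapsto10$ places such a code in a single weight sector without lowering its distance. We can thus choose an even $n_1=\Theta(n)$ such that the other $n-n_1$ qubits carry a constant-weight code of distance $\Omega(n)$, with basis $|\overline{j,s}\rangle$ for $j\le d_L$ and $s\in\{0,1\}^{n_1}$.

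In (14), use
$$
|\phi_{j,x}\rangle=\binom{n_1}{n_1/2+x}^{-1/2}\sum_{|s|=n_1/2+x}|s\rangle\,|\overline{j,s}\rangle .
$$
These vectors are orthonormal and have charge $x$ plus a constant, so (15) still holds. Take $q_j$ from Lemma 6 with $K=d$ and $M=\lfloor n_1/(4d)\rfloor$. This is allowed when $d\le cn$.

Consider a Pauli operator of weight less than $d$. By the distance of the second block, its matrix in the vectors $\phi_{j,x}$ is diagonal. Each diagonal entry is a fixed multiple of the average, over strings of weight $n_1/2+x$, of a fixed function of fewer than $d$ bits. It is therefore a polynomial in $x$ of degree less than $d$, independent of $j$.

By Lemma 6, such a polynomial has the same mean under every $q_j$. So the operator compresses to a scalar on the code, and the distance is at least $d$. Finally, (17) gives $\delta^2\le Cd/n$. ∎
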